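# Sharp Risk Bounds for Multipass Preconditioned SGD via Centred On-Average Stability

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how a preconditioner $P$ affects the excess risk of multipass Preconditioned Stochastic Gradient Descent (PSGD) after $t$ steps on $n$ examples. Suppose that the losses are smooth and $\alpha$-strongly convex in a norm $\|\cdot\|_H$, with gradient covariance $\Sigma$. Vary, Farghly, Kuzborskij and Rebeschini (2026) obtained the statistical term $\operatorname{tr}(P\Sigma)/(\alpha\lambda_{\min}(PH)n)$. We show that, up to a geometrically decaying term, the rate is
$$\frac{\operatorname{tr}(H^{-1}\Sigma)}{\alpha n}+\frac{\operatorname{tr}(P\Sigma)}{\alpha\lambda_{\min}(PH)\,t}.$$
Thus every preconditioner reaches the optimal effective dimension, and a poor one only needs more passes. We prove a matching multipass lower bound for every $(P,H,\Sigma)$, all step sizes up to the inverse smoothness, and every way of averaging the iterates. Our upper bounds control the noise only at the population minimiser. They extend to smooth convex losses, for which early stopping attains a ridge effective dimension determined by the curvature of the population risk alone.

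## 1 Introduction

Let $\ell(x,z)$ be the loss of a parameter $x\in\mathbb R^d$ on an example $z$, and let $S=(z_1,\dots,z_n)$ be drawn i.i.d. from an unknown distribution $\mathrm Q$. The population risk, empirical risk and excess risk are
$$f(x)=\mathbb E_{z\sim \mathrm Q}\,\ell(x,z),\qquad f_S(x)=\frac1n\sum_{i=1}^n\ell(x,z_i),\qquad \delta f(x)=f(x)-f(x^*),$$
where $x^*$ minimises $f$. Given a matrix $P\succ0$, a fixed starting point and deterministic step sizes, PSGD computes
$$x_{k+1}=x_k-\eta_kP\nabla\ell(x_k,z_{i_k}),\tag{1}$$
with independent indices $i_k$ uniform on $\{1,\dots,n\}$. The number of steps may far exceed $n$.

Suppose for now that each loss is $\alpha$-strongly convex and $\beta$-smooth in $\|\cdot\|_H$, with gradient covariance at most $\Sigma$. Write
$$\mu=\alpha\lambda_{\min}(PH),\qquad L=\beta\lambda_{\max}(PH),\qquad \kappa_\ell=\beta/\alpha,\qquad \kappa=L/\mu=\kappa_\ell\,\kappa(PH).$$
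The minimax risk is governed by the *effective dimension* $\operatorname{tr}(H^{-1}\Sigma)/\alpha$. In practice $P$ differs from $H^{-1}$, and we ask *what this mismatch costs in samples and in passes*.

Algorithmic stability (Bousquet and Elisseeff, 2002) is the usual tool for handling data reuse. Hardt et al. (2016) applied it to SGD. Kuzborskij and Lampert (2018) and Lei and Ying (2020) developed on-average versions, which measure the noise by scalar quantities. The closest work to ours is Vary et al. (2026), who brought the matrices $P,H,\Sigma$ into this analysis. Their main result assumes $n\ge4\kappa$ and bounds on the population and empirical gradient covariances at every $x$. For large $t$ it gives
$$\mathbb E\,\delta f(x_t)\lesssim(\text{optimisation term})+\frac{\operatorname{tr}(P\Sigma)}{\mu}\Big(\frac1{\sqrt{nt}}+\frac1n\Big).\tag{2}$$
The last term exceeds the minimax rate by the factor
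$$\chi(P)=\frac{\operatorname{tr}(P\Sigma)}{\lambda_{\min}(PH)\operatorname{tr}(H^{-1}\Sigma)}\in[1,\kappa(PH)],$$
which can be arbitrarily large. Their algorithmic lower bound concerns a single pass, the last iterate and one step-size schedule.

### 1.1 Our contributions

1. We prove a one-step inequality for the *population* risk of multipass PSGD. It has the form familiar from online SGD, with one additional statistical term.
2. For strongly convex losses, we remove the factor $\chi(P)$ and the $1/\sqrt{nt}$ term from (2), under weaker assumptions.
3. We obtain effective dimension bounds when the individual losses are only convex.
4. We prove matching lower bounds, which determine the number of passes that a given $P$ requires.

**Smooth strongly convex losses.** For every $P\succ0$, Theorem 9 gives
$$\mathbb E\,\delta f(\hat x)\lesssim e^{-t/(192\kappa)}\delta f(x_0)+\frac{\operatorname{tr}(H^{-1}\Sigma)}{\alpha}\Big(\frac1n+\frac{\chi(P)}t\Big).\tag{3}$$
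This holds for the last iterate when $n\ge\kappa+1$, which includes the range of (2). For a tail average it holds as soon as $n\ge\kappa_\ell+1$, a condition that does not involve $P$.

**Smooth convex losses.** Suppose only that the losses are smooth and convex, and that $\delta f(x)\ge\frac12\|x-x^*\|_A^2$ for some $A\succeq0$. For steps at most $\eta\le1/(8L)$ with sum $T\le(n-1)/L$, Theorem 11 gives
$$\mathbb E\,\delta f(\hat x)\lesssim\frac{\|x_0-x^*\|^2_{P^{-1}}}{T}+\frac{\operatorname{tr}\big((A+P^{-1}/T)^{-1}\Sigma\big)}{n}+\eta\operatorname{tr}(P\Sigma).$$
The empirical risk may be flat in many directions, and the bound has no dimension or logarithmic factors. To our knowledge, multipass bounds of this form were previously available only for least squares (see Appendix A).

**Lower bounds.** When $\beta\ge2\alpha$, Theorem 13 shows that neither polynomial term in (3) can be improved by tuning steps in $(0,1/L]$ or by averaging. Once the initial error has decayed, the number of passes needed to reach the minimax rate is therefore of order $\chi(P)$. The threshold $n\gtrsim\kappa_\ell$ is also necessary (Proposition 15).

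**Notation and terminology.** We write $\|x\|_M^2=x^\top Mx$, use $\|\cdot\|$ for the Euclidean norm, and set $\kappa(PH)=\lambda_{\max}(PH)/\lambda_{\min}(PH)$. The symbols $\lesssim,\gtrsim,\asymp$ hide only absolute constants, which we have not optimised. Expectations are over both the sample and the indices.

## 2 Proof Sketch and Technical Challenges

### 2.1 Centring the loss at the population minimiser

Bound (2) comes from applying Cauchy–Schwarz to the generalisation gap, pairing the gradient noise with the parameter stability. The norm has to be one in which (1) contracts. For general $P$ this is $\|\cdot\|_{P^{-1}}$, whose dual produces $\operatorname{tr}(P\Sigma)$.

We avoid this step by splitting the excess loss into a linear part and a nonnegative remainder:
$$\ell(x,z)-\ell(x^*,z)=\langle\nabla\ell(x^*,z),x-x^*\rangle+D(x,z).\tag{4}$$
The function $\sqrt D$ is Lipschitz. Hence the population and empirical means of $D$ are comparable up to the *squared* parameter stability.

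The linear part contributes $q_k=\mathbb E\langle\nabla f_S(x^*),x^*-x_k\rangle$. The key observation is that this same number drives both the distance to $x^*$ and the leave-one-out stability. A combination of the two recursions dissipates the population risk and is forced only by $q_k$ and the step-size noise. We can then absorb $q_k$ using the growth of $f$ itself, with no alignment between $P$ and $H$.

### 2.2 A bias that averaging cannot remove

For quadratic losses, averaging removes $P$ from the leading term (Polyak and Juditsky, 1992). A lower bound that covers averaging must therefore use a nonlinear gradient. We add the squared distance to a second-order cone whose axis is the slowest direction of PSGD. Fluctuations in all other directions push the iterate along this axis, always with the same sign. Every iterate acquires a bias, and so does every average of iterates.

## 3 Preliminaries

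**Smoothness and noise.** The following assumptions hold throughout. We allow $\alpha=0$.

**Assumption 1.** There are $H\succ0$, $\beta>0$ and $\alpha\in[0,\beta]$ such that, for all $x,y,z$,
$$\tfrac\alpha2\|y-x\|_H^2\le\ell(y,z)-\ell(x,z)-\langle\nabla\ell(x,z),y-x\rangle\le\tfrac\beta2\|y-x\|_H^2 .$$

**Assumption 2.** The risk $f$ is finite, has a minimiser $x^*$, and $\mathbb E[\nabla\ell(x^*,z)\nabla\ell(x^*,z)^\top]\preceq\Sigma$.

It follows that all iterates are square integrable, that $\mathbb E\nabla\ell(x^*,z)=0$, and that $\mathbb E_zD(x,z)=\delta f(x)$. We write $\sigma^2=\operatorname{tr}(P\Sigma)$.

**Statistical complexity.** The next quantity is in the spirit of the offset complexity of Liang et al. (2015). It depends on the sample only through one average of independent vectors.

**Definition 3.** For $\lambda\ge0$, with $c_0=280$, let
$$\omega_\lambda=\mathbb E\sup_x\Big\{c_0\langle\nabla f_S(x^*),x^*-x\rangle-\delta f(x)-\tfrac\lambda2\|x-x^*\|_{P^{-1}}^2\Big\}.$$

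**Lemma 4 (Effective dimension).** Suppose that $\delta f(x)\ge\frac12\|x-x^*\|_A^2$ for all $x$, and that $M=A+\lambda P^{-1}\succ0$. Then
$$\omega_\lambda\le\frac{c_0^2}2\,\frac{d_\lambda}{n},\qquad\text{where}\quad d_\lambda=\operatorname{tr}\big((A+\lambda P^{-1})^{-1}\Sigma\big).$$

Indeed, the supremum is at most $\frac12c_0^2\|\nabla f_S(x^*)\|_{M^{-1}}^2$, and $\nabla f_S(x^*)$ is centred with covariance at most $\Sigma/n$. If $\alpha>0$, the choice $A=\alpha H$ gives $\omega_0\lesssim\operatorname{tr}(H^{-1}\Sigma)/(\alpha n)$.

In the next two examples $z=(\phi,y)$ with $\|\phi\|_P\le B$, and we take $H=P^{-1}$ and $\alpha=0$. The model may be misspecified. Neither example is covered by (2).

**Example 5 (Least squares).** For $\ell=\frac12(y-\langle\phi,x\rangle)^2$ we have $L=B^2$, and Lemma 4 applies with $A=\mathbb E\,\phi\phi^\top$.

**Example 6 (Unregularised logistic regression).** For $\ell=\log(1+e^{-y\langle\phi,x\rangle})$ with $y=\pm1$ we have $L=B^2/4$. Quadratic growth holds only locally. Nevertheless, with $A=\nabla^2f(x^*)$ and $\lambda\ge L/n$,
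$$\omega_\lambda\lesssim\frac{d_\lambda}n\Big(1+\frac{B^2d_\lambda}{\lambda n}\Big).$$
The proof is in Appendix C.4.

## 4 Excess risk bounds of PSGD via centred stability

Let $(y_k)$ start at $x_0$ and follow (1) with the same indices, except that $y_{k+1}=y_k$ whenever $i_k=1$. Then $y_k$ is independent of $z_1$. Put $\Delta_k=x_k-y_k$.

**Lemma 7 (From stability to risk).** For every $k$,
$$\sqrt{\mathbb E\,\delta f(x_k)}\le\sqrt{\mathbb E\,D(x_k,z_1)}+\sqrt{2\beta\,\mathbb E\|\Delta_k\|_H^2}.$$

We track optimisation and stability together through
$$V_k=6\,\mathbb E\|x_k-x^*\|_{P^{-1}}^2+n\,\mathbb E\|\Delta_k\|^2_{P^{-1}}.$$
Our sample size condition, for a given $\lambda\ge0$, is
$$\beta H\preceq(n-1)(\alpha H+\lambda P^{-1}).\tag{5}$$
It holds if $n\ge\kappa_\ell+1$, and also if $n\ge L/\lambda+1$.

**Lemma 8 (One-step inequality for the population risk).** If (5) holds and $\eta_k\le1/(8L)$, then
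$$V_{k+1}\le\Big(1+\frac{\eta_k(\lambda-\mu)}2\Big)V_k-\frac{\eta_k}{20}\big(\mathbb E\,\delta f(x_k)-\omega_\lambda\big)+14\eta_k^2\sigma^2 .$$

Both lemmas are proved in Appendix B.

### 4.1 Risk bounds for strongly convex smooth losses

**Theorem 9 (Optimal effective dimension for every preconditioner).** Let $\alpha>0$, $P\succ0$ and $n\ge\kappa_\ell+1$. Put $J=128\kappa$, let $t=3m$ for an integer $m\ge J$, and choose
$$\eta_k=\begin{cases}\dfrac4{\mu J},&0\le k<m,\\[2mm]\dfrac4{\mu(J+k-m)},&m\le k<2m,\\[2mm]\dfrac{2(t+1-k)}{\mu(m+1)(m+2)},&2m\le k\le t.\end{cases}$$
Then the tail average $\bar x_t=\mu\sum_{k=2m}^t\eta_kx_k$ satisfies
$$\mathbb E\,\delta f(\bar x_t)\lesssim e^{-t/(192\kappa)}\,\delta f(x_0)+\frac{\operatorname{tr}(H^{-1}\Sigma)}{\alpha n}+\frac{\operatorname{tr}(P\Sigma)}{\mu t}.$$
If $n\ge\kappa+1$, the last iterate $x_t$ satisfies the same bound.

The proof is in Appendix C.2. The schedule depends only on $\mu,L,t$. For $t\ge n$, each polynomial term is at most the last term of (2), and the gain grows to a factor $\chi(P)$ as passes are added. The improved statistical term also holds for the step sizes used in (2).

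**Corollary 10 (The schedule of Vary et al.).** Let $\alpha>0$, $n\ge\kappa+1$ and $\eta_k=\min\{1/L,\,8/(r(k+1))\}$, where $r=2\mu\beta/(\alpha+\beta)$. Then, as $t\to\infty$,
$$\mathbb E\,\delta f(x_t)\lesssim\mathbb E[f_S(x_t)-\min f_S]+\frac{\operatorname{tr}(H^{-1}\Sigma)}{\alpha n}+\frac\kappa n\cdot\frac{\operatorname{tr}(P\Sigma)}{\mu t}+O(t^{-2}).$$

The proof is in Appendix C.3. Only the $O(t^{-2})$ term hides a problem-dependent constant.

### 4.2 Risk bounds for convex losses under early stopping

**Theorem 11.** Let $0<\eta_k\le\eta\le1/(8L)$, $T=\sum_{k=0}^t\eta_k$ and $\bar x_t=T^{-1}\sum_{k=0}^t\eta_kx_k$. If (5) holds with $\lambda=1/T$, then
$$\mathbb E\,\delta f(\bar x_t)\le\frac{240\,\|x_0-x^*\|_{P^{-1}}^2}T+2\,\omega_{1/T}+560\,\eta\operatorname{tr}(P\Sigma).$$
If $\eta_k=\eta\,(1-\frac k{t+1})$ with $\eta\le1/(32L)$, and $n\ge LT+1$, then $x_t$ satisfies the same bound up to an absolute constant.

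The proof is in Appendix C.1. Lemma 4 with $A=0$ gives the statistical term $T\operatorname{tr}(P\Sigma)/n$, the type of term produced by scalar stability arguments. Any curvature of the population risk reduces it to $d_{1/T}/n$. Here $P$ enters the statistical term through the implicit ridge penalty $P^{-1}/T$.

Our results are in expectation and require convexity. We do not know whether the last-iterate part of Theorem 9 extends to $\kappa_\ell\ll n\ll\kappa$.

## 5 Lower bounds on the expected risk

We begin with a standard Assouad-type bound. It is the minimax bound of Vary et al. (2026) with an added constraint on the initial error.

**Lemma 12 (Statistical lower bound).** Let $M\succ0$ satisfy $\alpha H\preceq M\preceq\beta H$, and let $\mathcal E>0$. For every estimator based on $N$ examples, there is a quadratic problem with Hessian $M$, gradient covariance $\Sigma$ and $\delta f(x_0)\le\mathcal E$ on which
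$$\mathbb E\,\delta f(\hat x)\gtrsim\min\{\mathcal E,\ \operatorname{tr}(M^{-1}\Sigma)/N\}.$$

This shows that Theorem 11 is sharp. Consider convex problems with growth matrix $A$ and $\|x_0-x^*\|_{P^{-1}}\le R$. Let $\lambda$ solve $\lambda R^2=d_\lambda/n$, and suppose that $\lambda\ge L/(n-1)$ and $A+\lambda P^{-1}\preceq\beta H$. Theorem 11 with $T=1/\lambda$ and small $\eta$ gives risk $\lesssim d_\lambda/n$. Lemma 12 with $M=A+\lambda P^{-1}$ and $\mathcal E=\lambda R^2/2$ gives a problem in this class with risk $\gtrsim d_\lambda/n$.

**Algorithmic lower bounds for multipass PSGD.**

**Theorem 13.** Let $\beta\ge2\alpha>0$. Fix any $P,H\succ0$, $\Sigma\succeq0$, $n,t\ge1$ and $\mathcal E>0$. Fix any steps $\eta_0,\dots,\eta_{t-1}\in(0,1/L]$, and let $\hat x$ be a convex combination of $x_0,\dots,x_t$ with deterministic weights. There is a problem satisfying Assumptions 1 and 2, with $\delta f(x_0)\le\mathcal E$ and gradient covariance $\Sigma$ at every point, on which
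$$\mathbb E\,\delta f(\hat x)\gtrsim\min\{\mathcal E,\mathcal R\},\qquad\text{where}\quad\mathcal R=\frac{\operatorname{tr}(H^{-1}\Sigma)}{\alpha n}+\frac{\operatorname{tr}(P\Sigma)}{\mu t}.$$

Combining Theorems 9 and 13 determines the rate.

**Corollary 14.** Let $\beta\ge2\alpha>0$, let $n,t$ be as in Theorem 9, and suppose that $e^{-t/(192\kappa)}\mathcal E\le\mathcal R\le\mathcal E$. Then
$$\inf_{\text{steps, weights}}\ \sup_{\text{problems}}\ \mathbb E\,\delta f(\hat x)\asymp\frac{\operatorname{tr}(H^{-1}\Sigma)}{\alpha n}\Big(1+\frac{\chi(P)}{t/n}\Big).$$
The infimum is over the methods in Theorem 13. The supremum is over problems satisfying Assumptions 1 and 2 with $\delta f(x_0)\le\mathcal E$.

Finally, the conclusion of Theorem 9 fails when $n\ll\kappa_\ell$.

**Proposition 15.** Let $\alpha>0$ and $n\ge2$. For all $P,H,\Sigma$ there is a problem on which both outputs in Theorem 9 satisfy
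$$\liminf_{t\to\infty}\mathbb E\,\delta f(\hat x)\ge\frac{\kappa_\ell}{8n}\cdot\frac{\operatorname{tr}(H^{-1}\Sigma)}{\alpha n}.$$

The proofs for this section are in Appendix D.

## Appendix A. Additional related work

**Bounds at convergence.** For exact empirical minimisers, a statistical term free of $P$ is known; see Gonen and Shalev-Shwartz (2018). Vary et al. (2026) prove one for approximate minimisers under a Polyak–Łojasiewicz condition, which also covers non-convex losses.

In our setting, their result multiplies the optimisation error by $\kappa_\ell$. Their optimisation lemma bounds that error by order $\beta\operatorname{tr}(PHP\Sigma_S)/(\mu^2t)$, where $\Sigma_S$ bounds the empirical covariance. (Their main proposition displays this term without the factor $\beta/\mu$, which is needed for invariance under rescaling of $P$.) Even if $\Sigma_S=\Sigma$, the resulting $1/t$ term exceeds ours by a factor between $\kappa_\ell^2$ and $\kappa_\ell^2\kappa(PH)$.

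Nguyen-Cung and Nguyen (2026) give high-probability bounds under bounded gradients, gradient stability and gradient domination, in terms of an empirical stationarity residual.

**Effective dimension.** Lin and Rosasco (2017), Pillaud-Vivien et al. (2018) and Zou et al. (2022) analyse multipass SGD for least squares. They use the linearity of the updates and obtain finer bias terms than ours in that case. Marteau-Ferey et al. (2019) treat regularised empirical minimisers for self-concordant losses. Vaškevičius et al. (2020) connect early-stopped mirror descent with offset complexities.

Frostig et al. (2015) and Jiang and Pananjady (2026) attain instance-dependent rates by variance reduction, under additional regularity of the Hessian. The latter also give finite-sample examples where averaged SGD and empirical minimisation are suboptimal. Our results concern the unmodified update (1) and need no continuity of the Hessian.

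**Origins of the techniques.** The remainder in (4) is familiar from variance reduction (Johnson and Zhang, 2013). Self-bounding of nonnegative smooth functions is used by Srebro et al. (2010). Lei and Ying (2020) combine it with squared on-average stability, and Schliserman and Koren (2022) use a leave-one-out version.

The first two phases of our schedule follow Stich (2019). The last-iterate argument adapts Shamir and Zhang (2013) to the linear decay of Zamani and Glineur (2023) and Defazio et al. (2023). Woodworth et al. (2020) and Glasgow et al. (2022) used the bias of constant-step SGD on piecewise quadratics in lower bounds for local SGD. Our cone construction builds on that idea.

## Appendix B. Proofs for the stability results

The map $x\mapsto P^{-1/2}(x-x^*)$ turns (1) into plain SGD. It replaces each $X\in\{H,A,\Sigma\}$ by $P^{1/2}XP^{1/2}$ and preserves every quantity in our bounds. In Appendices B and C we therefore take $P=I$ and $x^*=0$. Then $\mu I\preceq\alpha H$, $\beta H\preceq LI$ and $\sigma^2=\operatorname{tr}\Sigma$.

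Write $\xi_i=\nabla\ell(0,z_i)$ and $g=\frac1n\sum_i\xi_i$, and define
$$\begin{aligned}
e_k&=\mathbb E\,\delta f(x_k),&a_k&=\mathbb E\,D(x_k,z_1),&q_k&=-\mathbb E\langle g,x_k\rangle,\\
r_k&=\mathbb E\|x_k\|^2,&s_k&=n\,\mathbb E\|\Delta_k\|^2,&b_k&=\beta\,\mathbb E\|\Delta_k\|_H^2 .
\end{aligned}$$
Also let $\gamma_k=\mathbb E\|\nabla\ell(x_k,z_1)\|^2$. We have $V_k=6r_k+s_k$.

We repeatedly use two facts. The law of $(x_k,z_i)$ does not depend on $i$. The index $i_k$ is independent of $S$ and of all iterates up to time $k$.

### B.1 Proof of Lemma 7

Let $F\ge0$ be $\beta$-smooth in $\|\cdot\|_H$. Evaluating the smoothness inequality at $x-(\beta H)^{-1}\nabla F(x)$ gives
$$\|\nabla F(x)\|_{H^{-1}}^2\le2\beta F(x).\tag{6}$$
Substituting (6) back into the smoothness inequality gives
$$F(y)\le\big(\sqrt{F(x)}+\sqrt{\beta/2}\,\|y-x\|_H\big)^2.$$
This applies to both $\delta f$ and $D(\cdot,z)$. Since $y_k$ is independent of $z_1$, we have $\mathbb E\,\delta f(y_k)=\mathbb E\,D(y_k,z_1)$. Two applications of Minkowski's inequality yield
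$$\sqrt{e_k}\le\sqrt{\mathbb E\,D(y_k,z_1)}+\sqrt{b_k/2}\le\sqrt{a_k}+\sqrt{2b_k}.\qquad\blacksquare$$

By Cauchy–Schwarz, the lemma implies
$$e_k\le2a_k+4b_k\qquad\text{and}\qquad e_k\le10\big(\tfrac12a_k+\tfrac14b_k\big).\tag{7}$$

### B.2 Proof of Lemma 8

Write $\eta=\eta_k$. Since $\nabla\ell(x,z_1)=\xi_1+\nabla D(x,z_1)$, inequality (6) gives
$$\gamma_k\le2\sigma^2+4La_k.\tag{8}$$
As $\eta L\le1/8$, this implies $\eta^2\gamma_k\le2\eta^2\sigma^2+\eta a_k/2$.

**Distance to the minimiser.** Assumption 1 and $D(0,z)=0$ give $\langle\nabla D(x,z),x\rangle\ge D(x,z)+\frac\mu2\|x\|^2$. Expanding $\|x_{k+1}\|^2$, we obtain
$$r_{k+1}\le(1-\eta\mu)r_k-\tfrac32\eta a_k+2\eta q_k+2\eta^2\sigma^2.\tag{9}$$

**Stability.** If $i_k=j\ne1$, then $\Delta_{k+1}=\Delta_k-\eta v$ with $v=\nabla\ell(x_k,z_j)-\nabla\ell(y_k,z_j)$. Co-coercivity gives $\|v\|^2\le L\langle v,\Delta_k\rangle$, and Assumption 1 gives $\langle v,\Delta_k\rangle\ge\alpha\|\Delta_k\|_H^2$. Hence
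$$\|\Delta_{k+1}\|^2\le\|\Delta_k\|^2-\tfrac32\eta\alpha\|\Delta_k\|_H^2.$$

If $i_k=1$, then $\Delta_{k+1}=\Delta_k-\eta(\xi_1+\nabla D(x_k,z_1))$. The vector $\xi_1$ is centred and independent of $y_k$, so
$$-\mathbb E\langle\xi_1,\Delta_k\rangle=-\mathbb E\langle\xi_1,x_k\rangle=q_k.$$
By (6) and Cauchy–Schwarz, $|\mathbb E\langle\nabla D(x_k,z_1),\Delta_k\rangle|\le\sqrt{2a_kb_k}$.

Put $h_k=(n-1)\alpha\,\mathbb E\|\Delta_k\|_H^2$. Summing over the $n$ values of $i_k$ gives
$$s_{k+1}\le s_k-\tfrac32\eta h_k+2\eta q_k+2\eta\sqrt{2a_kb_k}+\eta^2\gamma_k.$$
Condition (5) forces $n\ge2$, so $h_k\ge\mu s_k/2$. It also gives $h_k\ge b_k-\lambda s_k$. Thus $\frac32h_k\ge\frac12b_k+\frac12(\mu-\lambda)s_k$. Using $2\sqrt{2a_kb_k}\le8a_k+b_k/4$, we get
$$s_{k+1}\le\Big(1+\frac{\eta(\lambda-\mu)}2\Big)s_k-\tfrac14\eta b_k+\tfrac{17}2\eta a_k+2\eta q_k+2\eta^2\sigma^2.\tag{10}$$

**Combination.** Add six times (9) to (10) and apply (7):
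$$V_{k+1}\le6(1-\eta\mu)r_k+\Big(1+\frac{\eta(\lambda-\mu)}2\Big)s_k-\frac\eta{10}e_k+14\eta q_k+14\eta^2\sigma^2 .$$
Taking $x=x_k$ in Definition 3 gives
$$280\,q_k\le\omega_\lambda+e_k+\tfrac\lambda2r_k.\tag{11}$$
After substituting (11), the coefficient of $r_k$ is $6(1-\eta\mu)+\eta\lambda/40$. This is at most $6(1+\eta(\lambda-\mu)/2)$, which proves the lemma. $\blacksquare$

## Appendix C. Lemmata and proofs for the risk bounds

**Lemma 16 (A block of iterations).** Consider indices $t_0\le k\le t$ with $0<\eta_k\le\eta\le1/(8L)$, and let $T=\sum_{k=t_0}^t\eta_k$. Suppose that (5) holds for some $\lambda\in[0,1/T]$. Put
$$\varepsilon=\frac{V_{t_0}}T+\frac{\omega_\lambda}{20}+14\eta\sigma^2.$$

(a) The average $\bar x=T^{-1}\sum_{k=t_0}^t\eta_kx_k$ satisfies $\mathbb E\,\delta f(\bar x)\le40\varepsilon$.

(b) Suppose also that $\eta\le1/(32L)$, $n\ge LT$ and $\eta_k=\eta(t+1-k)/N$, where $N=t+1-t_0$. Then $e_t\le24\varepsilon+32\eta\sigma^2$.

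*Proof.* We may assume $\varepsilon<\infty$. Relabel the indices so that $t_0=0$. The first iterate of the block may depend on $S$.

(a) Dropping the risk term from Lemma 8 and iterating gives
$$V_k\le e^{\lambda T/2}\,T\varepsilon\le2T\varepsilon\qquad(0\le k\le t).\tag{12}$$
Summing Lemma 8 over the block then gives
$$\frac1{20}\sum_k\eta_ke_k\le T\varepsilon+\frac\lambda2\sum_k\eta_kV_k\le2T\varepsilon.$$
The claim follows from convexity of $f$.

(b) *Reduction to the empirical risk.* Let $p_k=\mathbb E[f_S(x_k)-f_S(0)]$, so that $a_k=p_k+q_k$ by (4). From (12) and $n\ge LT$ we get $b_k\le Ls_k/n\le2\varepsilon$. Hence $e_k\le2a_k+8\varepsilon$ by (7).

We also have $\omega_\lambda\le20\varepsilon$ and $\lambda r_k/2\le\varepsilon$. Thus (11) gives $280q_k\le2a_k+29\varepsilon$, and in particular $q_k\le a_k/2+\varepsilon$. Therefore
$$0\le a_k\le2(p_k+\varepsilon).\tag{13}$$

*Suffix averages.* Define
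$$W_j=\sum_{k=j}^t\eta_k,\qquad Q_j=\frac1{W_j}\sum_{k=j}^t\eta_kp_k,\qquad\Gamma_j=\sum_{k=j}^t\eta_k^2\gamma_k,\qquad Q=\max_{0\le j\le t}Q_j.$$
For $u=0$, or for $u=x_j$ with $j\le k$, convexity of $f_S$ gives
$$\mathbb E\|x_{k+1}-u\|^2\le\mathbb E\|x_k-u\|^2-2\eta_k\mathbb E[f_S(x_k)-f_S(u)]+\eta_k^2\gamma_k.$$
Summing with $u=0$ gives $Q_0\le\varepsilon+\Gamma_0/(2W_0)$. Summing over $k\ge j$ with $u=x_j$ gives $Q_j-p_j\le\Gamma_j/(2W_j)$. So for $j<t$,
$$Q_{j+1}-Q_j=\frac{\eta_j}{W_{j+1}}(Q_j-p_j)\le\frac{\Gamma_j}2\Big(\frac1{W_{j+1}}-\frac1{W_j}\Big).$$
The right-hand sides are nonnegative. Adding them and exchanging the order of summation,
$$Q\le\varepsilon+\frac12\sum_{k=0}^t\frac{\eta_k^2\gamma_k}{W_{\min(k+1,t)}}\le\varepsilon+\frac{2\eta}N\sum_{k=0}^t\gamma_k.\tag{14}$$
For the last step, put $l=t+1-k$. If $l\ge2$, then $\eta_k^2/W_{k+1}=\frac\eta N\frac{2l}{l-1}\le4\eta/N$. If $l=1$, then $\eta_t^2/W_t=\eta/N$.

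*Closing the inequality.* Let $\zeta_0=1/\eta_0$ and $\zeta_j=1/\eta_j-1/\eta_{j-1}\ge0$ for $j\ge1$. Then $\sum_kp_k=\sum_j\zeta_jW_jQ_j$ and $\sum_j\zeta_jW_j=N$. Hence $N^{-1}\sum_kp_k\le Q$. Combining this with (8), (13) and (14),
$$Q+\varepsilon\le2\varepsilon+4\eta\sigma^2+16\eta L\,(Q+\varepsilon).$$
Since $16\eta L\le1/2$, we obtain $Q+\varepsilon\le4\varepsilon+8\eta\sigma^2$. Finally $p_t=Q_t\le Q$, so
$$e_t\le4(Q+\varepsilon)+8\varepsilon\le24\varepsilon+32\eta\sigma^2.\qquad\blacksquare$$

### C.1 Proof of Theorem 11

Apply Lemma 16 with $t_0=0$ and $\lambda=1/T$. Since $\Delta_0=0$, we have $V_0=6\|x_0\|^2$. $\blacksquare$

### C.2 Proof of Theorem 9

Condition (5) holds with $\lambda=0$, and every step is at most $4/(\mu J)=1/(32L)$. Let $U_k=\max\{V_k-\omega_0/(10\mu),0\}$. Lemma 8 gives
$$U_{k+1}\le(1-\eta_k\mu/2)U_k+14\eta_k^2\sigma^2.\tag{15}$$
Put $C=224\sigma^2/\mu^2$. For a step $\eta_k=4/(\mu j)$, this reads $U_{k+1}\le(1-2/j)U_k+C/j^2$.

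In the first phase $j=J$, so $U_m\le e^{-2m/J}V_0+C/(2J)$.

In the second phase $j$ runs through $J,\dots,J+m-1$, and
$$j(j-1)U_{k+1}\le(j-1)(j-2)U_k+C.\tag{16}$$
Telescoping gives $m^2U_{2m}\le J^2U_m+mC$. Since $m\ge J$, it follows that $U_{2m}\le e^{-2m/J}V_0+3C/(2m)$. Strong convexity gives $\mu V_0\le12\,\delta f(x_0)$, and hence
$$\mu V_{2m}\lesssim e^{-t/(192\kappa)}\delta f(x_0)+\omega_0+\frac{\sigma^2}{\mu t}.$$

The third phase is a linearly decaying block with $t_0=2m$, $T=1/\mu$ and $\eta=2/(\mu(m+2))$. Lemma 16 with $\lambda=0$ and Lemma 4 with $A=\alpha H$ complete the proof. Part (b) of Lemma 16 applies when $n\ge LT=\kappa$. $\blacksquare$

### C.3 Proof of Corollary 10

We have $\mu\le r<2\mu$. For all large $k$, therefore, $\eta_k\le1/(8L)$ and $4\le\mu(k+1)\eta_k\le8$. Then (15) implies (16) with $j=k+1$ and with $4C$ in place of $C$. Telescoping gives
$$\mu V_t\lesssim\omega_0+\frac{\sigma^2}{\mu t}+O(t^{-2}).$$
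From $a_t=p_t+q_t$, (7), and (11) with $\lambda=0$, we get $a_t\le2p_t+\omega_0+b_t$. Thus $e_t\le4p_t+2\omega_0+6b_t$. The claim follows from $p_t\le\mathbb E[f_S(x_t)-\min f_S]$, $b_t\le(\kappa/n)\mu V_t$ and Lemma 4. $\blacksquare$

### C.4 Proof for Example 6

We use the self-concordance argument of Bach (2010). The scalar logistic loss $\varphi$ satisfies $|\varphi'''|\le\varphi''$, so $\nabla^2f(\tau x)\succeq e^{-\tau B\|x\|}A$ for $\tau\ge0$. Taylor's formula and $e^{-\tau}\ge1-\tau$ give
$$\delta f(x)\ge\|x\|_A^2\int_0^1(1-\tau)^{1+B\|x\|}\,d\tau=\frac{\|x\|_A^2}{2+B\|x\|}.$$
Let $M=A+\lambda I$, $\Phi=\delta f(x)+\frac\lambda2\|x\|^2$ and $G=\|g\|_{M^{-1}}$. The last display implies $\|x\|_M^2\le2\Phi+B\sqrt{2/\lambda}\,\Phi^{3/2}$. By Young's inequality,
$$c_0G\|x\|_M-\Phi\lesssim G^2+\frac{B^2}\lambda G^4.$$
We have $\mathbb EG^2\le d_\lambda/n$. Expanding the fourth moment and using $\|\xi_i\|^2_{M^{-1}}\le B^2/\lambda$,
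$$\mathbb EG^4\le3\Big(\frac{d_\lambda}n\Big)^2+\frac{B^2}\lambda\frac{d_\lambda}{n^3}.$$
The claim follows because $B^2/\lambda\le4n$. $\blacksquare$

## Appendix D. Proofs for the lower bounds

### D.1 Proof of Lemma 12

Translate so that $x_0=0$. Take $\ell(x,z)=\frac12\|x\|_M^2-\langle z,x\rangle$ with $z\sim\mathcal N(M\theta,\Sigma)$. Then $\delta f(x)=\frac12\|x-\theta\|_M^2$.

Diagonalise $M^{-1/2}\Sigma M^{-1/2}=\sum_j\nu_jv_jv_j^\top$ and let $\nu=\sum_j\nu_j$, which we may assume is positive. For independent uniform signs $\epsilon_j$, set
$$M^{1/2}\theta=c\sum_j\epsilon_j\sqrt{\nu_j/N}\,v_j,\qquad c^2=\min\{1,2\mathcal EN/\nu\}.$$
Then $\delta f(0)\le\mathcal E$.

In the basis $(v_j)$, the coordinates of $M^{-1/2}z$ are independent with laws $\mathcal N(c\epsilon_j\sqrt{\nu_j/N},\nu_j)$. If $\nu_j>0$, every test for $\epsilon_j$ from $N$ examples errs with probability at least $\Pr(\mathcal N(0,1)>c)>0.15$. When $\langle M^{1/2}\hat x,v_j\rangle$ does not have sign $\epsilon_j$, that coordinate contributes at least $c^2\nu_j/(2N)$ to the risk.

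The risk averaged over the signs is therefore at least $0.075\,c^2\nu/N$. Some choice of signs attains this value. $\blacksquare$

### D.2 Proof of Theorem 13

By a linear change of variables, assume that $P=I$ and
$$M:=\alpha H=\operatorname{diag}(\mu_1,\dots,\mu_d),\qquad\mu=\mu_1\le\dots\le\mu_d\le L/2.$$
In particular $\eta_k\mu_j\le1/2$. Let $\sigma_j^2=\Sigma_{jj}$ and $\tilde\sigma^2=\sum_{j\ge2}\sigma_j^2$.

Given the indices, PSGD reads at most $\min(n,t)$ examples. Also $\operatorname{tr}(M^{-1}\Sigma)\ge\sigma_1^2/\mu$. Lemma 12 thus provides a problem with
$$\mathbb E\,\delta f(\hat x)\gtrsim\min\Big\{\mathcal E,\ \frac{\operatorname{tr}(H^{-1}\Sigma)}{\alpha n}+\frac{\sigma_1^2}{\mu t}\Big\}.$$
It remains, when $\tilde\sigma>0$, to construct a second problem with risk $\gtrsim\min\{\mathcal E,\tilde\sigma^2/(\mu t)\}$. The worse of the two problems then proves the theorem.

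**Construction.** Write $M^{1/2}x=(u,w)\in\mathbb R\times\mathbb R^{d-1}$. Let $K=\{(u,w):\|w\|\le u\}$ and $\psi=\frac12\operatorname{dist}(\cdot,K)^2$. Define
$$\ell(x,z)=\tfrac12\|x\|_M^2+\psi(M^{1/2}x)-\langle z,x\rangle,\qquad z\sim\mathcal N(0,\Sigma).$$
Since $K$ is closed and convex, $\psi$ is convex and $1$-smooth. The loss is therefore $\alpha$-strongly convex and $2\alpha$-smooth in $\|\cdot\|_H$. Its gradient covariance is $\Sigma$ everywhere, $x^*=0$, and $\delta f(x)\ge u^2/2$.

Translating the problem if necessary, we may take $(u_0,w_0)=(\sqrt{2\mathcal E},0)$. Then $\delta f(x_0)=\mathcal E$.

The formula for projection onto $K$ gives
$$\nabla\psi(u,w)=\begin{cases}0,&\|w\|\le u,\\(u,w),&\|w\|\le-u,\\\frac{\|w\|-u}2\big(-1,\ w/\|w\|\big),&\|w\|>|u|.\end{cases}$$
In all three cases,
$$\partial_u\psi\le\tfrac12(u-\|w\|),\qquad\nabla_w\psi=\vartheta w\ \text{ for some }\vartheta\in[0,1].\tag{17}$$

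**Drift along the axis.** Since $\mathbb Ez_{i_k}=0$, (17) gives
$$\mathbb Eu_{k+1}\ge(1-\tfrac32\eta_k\mu)\,\mathbb Eu_k+\tfrac12\eta_k\mu\,\mathbb E\|w_k\|.$$
Let $T_k=\sum_{l<k}\eta_l$. For $\tau\in[T_l,T_{l+1})$ put $\eta(\tau)=\eta_l$ and $w(\tau)=w_l$. Unrolling the recursion, and using $1-\frac32y\ge e^{-3y}$ for $y\in[0,\frac12]$, we get
$$\mathbb Eu_k\ge e^{-3\mu T_k}u_0+\frac\mu2\int_0^{T_k}e^{-3\mu(T_k-\tau)}\,\mathbb E\|w(\tau)\|\,d\tau.\tag{18}$$
If $T_k<3/\mu$, this gives $\mathbb Eu_k\ge e^{-9}\sqrt{2\mathcal E}$. From now on fix $k\le t$ with $T_k\ge3/\mu$, and let
$$I=[T_k-3/\mu,\ T_k),\qquad I'=[T_k-2/\mu,\ T_k-1/\mu).$$

**Fluctuations across the axis.** Fix a coordinate $j\ge2$. Put $h=1/\mu_j\le1/\mu$ and $F(\tau)=\mathbb E|w^j(\tau)|$. By (17), for any indices $p\le p'$,
$$\sqrt{\mu_j}\sum_{p\le l<p'}\eta_lz_{i_l}^j=w_{p'}^j-w_p^j+\mu_j\sum_{p\le l<p'}\eta_l(1+\vartheta_l)w_l^j.\tag{19}$$
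Given the indices, the left side is a centred Gaussian with variance
$$\mu_j\sigma_j^2\sum_{i=1}^n\Big(\sum_{p\le l<p':\,i_l=i}\eta_l\Big)^2\ge\mu_j\sigma_j^2\sum_{p\le l<p'}\eta_l^2=\frac{\sigma_j^2}h\int_{T_p}^{T_{p'}}\eta .$$
This holds however often the examples are reused.

Take $\tau\in[T_k-2/\mu-h/2,\ T_k-1/\mu)$. Choose $p,p'$ so that $\tau\in[T_p,T_{p+1})$ and $\tau+h\in[T_{p'},T_{p'+1})$. Every step is at most $h/2$, so
$$[\tau,\tau+h/2]\subseteq[T_p,T_{p'}]\subseteq[\tau-h/2,\tau+h]\subseteq I.$$
Taking expected absolute values in (19) and then applying Cauchy–Schwarz,
$$F(\tau)+F(\tau+h)+\frac2h\int_{\tau-h/2}^{\tau+h}F\ \ge\ \sigma_j\Big(\frac2{\pi h}\int_\tau^{\tau+h/2}\eta\Big)^{1/2}\ \ge\ \frac{\sigma_j}h\int_\tau^{\tau+h/2}\sqrt\eta .$$
Integrate over the stated range of $\tau$. The left side contributes at most $(1+1+3)\int_IF$. On the right, each point of $I'$ is covered by a set of $\tau$ of length $h/2$. Hence
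$$\int_I\mathbb E|w^j(\tau)|\,d\tau\ge\frac{\sigma_j}{10}\int_{I'}\sqrt\eta.\tag{20}$$

**Eliminating the schedule.** Each step contributes at most $1$ to $\int_{I'}1/\eta$, so this integral is at most $t$. Hölder's inequality gives
$$\frac1\mu=|I'|\le\Big(\int_{I'}\sqrt\eta\Big)^{2/3}\Big(\int_{I'}\frac1\eta\Big)^{1/3},\qquad\text{so}\qquad\int_{I'}\sqrt\eta\ge\frac1{\mu^{3/2}\sqrt t}.$$
By Cauchy–Schwarz, $\|w\|\ge\sum_{j\ge2}\sigma_j|w^j|/\tilde\sigma$. Summing (20) with these weights gives
$$\int_I\mathbb E\|w(\tau)\|\,d\tau\ge\frac{\tilde\sigma}{10\mu^{3/2}\sqrt t}.$$
Insert this into (18). Together with the case $T_k<3/\mu$, we obtain for every $0\le k\le t$
$$\mathbb Eu_k\ge e^{-9}\min\Big\{\sqrt{2\mathcal E},\ \frac{\tilde\sigma}{20\sqrt{\mu t}}\Big\}.$$
The same bound holds for the coordinate $\hat u$ of any convex combination $\hat x$. Therefore
$$\mathbb E\,\delta f(\hat x)\ge\tfrac12(\mathbb E\hat u)^2\gtrsim\min\{\mathcal E,\ \tilde\sigma^2/(\mu t)\}.\qquad\blacksquare$$

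### D.3 Proof of Proposition 15

Let $z=(c,\xi)$, where $\xi\sim\mathcal N(0,\Sigma)$ and, independently, $c=\beta$ with probability $1/n$ and $c=\alpha$ otherwise. Take $\ell(x,z)=\frac c2\|x\|_H^2+\langle\xi,x\rangle$. Assumptions 1 and 2 hold with $x^*=0$, and $\delta f(x)\ge\frac\beta{2n}\|x\|_H^2$.

With probability at least $(1-1/n)^n\ge1/4$, all examples have $c=\alpha$. This event is independent of $g=\frac1n\sum_i\xi_i$. On it, $\mathbb E[x_k\mid S]$ follows preconditioned gradient descent on a quadratic with minimiser $-(\alpha H)^{-1}g$. Each step contracts the $P^{-1}$-distance to this point by a factor at most $1-\eta_k\mu$. For either output, therefore, $\mathbb E[\hat x\mid S]\to-(\alpha H)^{-1}g$ as $t\to\infty$.

Jensen's inequality and Fatou's lemma now give
$$\liminf_{t\to\infty}\mathbb E\,\delta f(\hat x)\ge\frac14\cdot\frac\beta{2n}\cdot\frac{\operatorname{tr}(H^{-1}\Sigma)}{\alpha^2n}=\frac{\kappa_\ell}{8n}\cdot\frac{\operatorname{tr}(H^{-1}\Sigma)}{\alpha n}.\qquad\blacksquare$$
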